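# Low-coherence sensing matrices from LDPC codes via a single permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Milenkovic and Pham form sensing matrices from the codewords of a low-density parity-check (LDPC) code. Their main result asserts that, for any odd row weight $w\ge3$, a uniformly random row-regular parity-check matrix gives coherence below $1/(2K)$ with $O(K^2\log N)$ measurements. We show that this statement is false for every fixed $w$, and we give a short proof that the codes it promises do exist. Our parity-check matrices have row weight exactly $w$ and column weight at most $w$, and are specified by one random permutation. The proof is a union bound that uses neither asymptotic weight enumerators nor entropy estimates. We also show that the uniform ensemble works once the row weight is logarithmic in the length, and that this order is necessary.

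**Keywords:** Accumulators, coherence, compressive sensing, Low-Density Parity-Check codes, Orthogonal Matching Pursuit.

## 1 Introduction

In compressive sensing, a vector $\mathbf x\in\mathbb R^N$ with at most $K$ non-zero entries is to be recovered from $m\ll N$ measurements $\mathbf y=\mathbf\Phi\mathbf x$. Greedy methods such as Orthogonal Matching Pursuit (OMP) repeatedly look for the column of $\mathbf\Phi$ best correlated with a residual. Dai, Milenkovic and Pham [1] proposed taking the columns from an LDPC code, so that belief propagation can carry out this search.

Their recovery guarantee requires a code whose distances are all close to $m/2$. The main theorem of their paper, Proposition 1 there, states that a uniformly random parity-check matrix of odd row weight $w\ge3$ provides such a code with probability $1-e^{-m\nu}$ when $m\ge cK^2\log N$.

That statement cannot be proved as printed, because for fixed $w$ the probability in question tends to zero (Proposition 1 below). Either the distribution or the row weight must change, and we treat both options.

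- Theorem 1, our main result, keeps the matrix size, every fixed odd $w\ge3$, the order $K^2\log N$ and the range of distances. It changes the distribution on the matrices. In particular, it proves in full the existence claim on which the guarantees of [1] rest.
- Proposition 2 keeps the uniform distribution and lets $w$ grow logarithmically.

Our exponential bounds have $\nu$ of order $K^{-2}$, not constant. This is also the order of the exponent computed in [1].

We next place these results among earlier work. For dense random linear codes, the coherence bound follows from the Gilbert–Varshamov argument; see Wadayama [2] and Barg, Mazumdar and Wang [3]. Gallager's regular ensemble approaches the Gilbert–Varshamov bound as its row weight grows [4, 5]. However, a positive design rate in that ensemble is at least $1/w$, while we need rate $O(K^{-2})$ with $w$ fixed. We know of no earlier correct proof for this regime.

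Our technique is closest to the analysis of repeat-accumulate codes by Divsalar, Jin and McEliece [6] and of their multi-stage versions [7, 8, 9]. The accumulator, the random interleaver, the counting of runs and estimates of the form (3) below come from that literature. There, linear distance needs at least two accumulators, and its growth rate is found by maximizing an entropy function of several variables [9]. We feed one accumulator with its own output. A single parameter, the number of runs, then bounds the weight of every part of a codeword, and no maximization is needed.

Section 2 recalls the link between coherence and distance. Section 3 contains the counterexample, the construction and the main proof. Section 4 concludes and is followed by the proof of Proposition 2.

## 2 Compressive Sensing and the Coherence Parameter

Throughout, $N=2^s$, $n=m-s$, and $\mathrm{wt}(\cdot)$ denotes Hamming weight. Since $K$ counts entries of a vector in $\mathbb R^N$, we take $K\le N$; the standing assumption in [1] is $K\ll N$.

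A binary $n\times m$ parity-check matrix $\mathbf H$ defines a code with at least $N$ codewords. Each codeword $\mathbf c$ gives a unit vector with entries $(-1)^{c_l}/\sqrt m$, and these vectors serve as columns of $\mathbf\Phi$. The columns given by $\mathbf c$ and $\mathbf c'$ have inner product $1-2d_H(\mathbf c,\mathbf c')/m$. The coherence $\mu$ is the largest absolute inner product of distinct columns. Thus $\mu<1/(2K)$ whenever

$$
\frac12-\frac1{4K}<\frac{d_H(\mathbf c,\mathbf c')}{m}<\frac12+\frac1{4K}\qquad\text{for all codewords }\mathbf c\ne\mathbf c'. \tag{1}
$$

In that case OMP recovers every $K$-sparse vector, since $\mu<1/(2K-1)$ suffices [10]. Gershgorin's theorem also bounds the restricted isometry constant by $\delta_K\le(K-1)\mu<1/2$.

Call a non-zero word $\mathbf c\in\mathbb F_2^m$ *unbalanced* if $|\mathrm{wt}(\mathbf c)-m/2|\ge m/(4K)$. By linearity, (1) holds exactly when no codeword is unbalanced.

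## 3 Sensing Matrices from Row-Regular LDPC Codes

### 3.1 The Uniform Ensemble

The result of [1] concerns the following ensemble of Litsyn and Shevelev [11].

**Ensemble E:** The $n$ rows of $\mathbf H$ are independent, and each is uniform among the words of length $m$ and weight $w$.

**Proposition 1.** *Let $3\le w\le m/2$. For all $K$ and $s$, a code from Ensemble E satisfies (1) with probability at most $\min\{4^w/m,\ 1-4^{-w}\}$.*

**Proof of Proposition 1:** A zero column of $\mathbf H$ gives a codeword of weight one, which is unbalanced. A given column is zero with probability $p=(1-w/m)^n\ge4^{-w}$, and this proves the second bound.

Two given columns are both zero with probability $(1-\frac wm)^n(1-\frac w{m-1})^n\le p^2$. The number $Z$ of zero columns therefore has $\operatorname{Var}Z\le\mathbb EZ=mp$. Chebyshev's inequality gives $\Pr(Z=0)\le1/(mp)\le4^w/m$. ∎

**Remark 1.** The argument in [1] uses the growth rate of the average weight distribution,
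$$b_\theta=H(\theta)+\frac nm\ln\frac{1+(1-2\theta)^w}{2},$$
where $H$ is the binary entropy in nats. It bounds $b_\theta$ for $\theta<\frac12-\frac1{4K}$ by its value at that endpoint, on the ground that $H$ is increasing. But the second term is decreasing, and in fact $b_\theta=\theta\ln(1/\theta)-O(\theta)>0$ for small $\theta$. Omitting the zero codeword from $\mathbf\Phi$ does not help, since a codeword of weight one gives every codeword a neighbor at distance one.

### 3.2 Code Construction

Fix an odd $w\ge3$ and suppose that $2(w-1)s\le n$. Write a word as $\mathbf c=(\mathbf a,\mathbf u)\in\mathbb F_2^n\times\mathbb F_2^s$. Let $\mathbf z$ be obtained from $\mathbf a$ by overwriting the even positions $2,4,\dots,2(w-1)s$ with the bits of $\mathbf u$, each used $w-1$ times in a fixed order. With indices modulo $n$, define $\mathbf d,\mathbf v\in\mathbb F_2^n$ by

$$
d_i=a_i+a_{i+1},\qquad v_i=z_i+d_{i+1}+d_{i+3}+\dots+d_{i+w-4}.
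$$

Thus $\mathbf v$ is $\mathbf z$ plus $(w-3)/2$ cyclic shifts of $\mathbf d$. For $w=3$ we simply have $\mathbf v=\mathbf z$.

A permutation $\pi$ of $\{1,\dots,n\}$ defines a code through the $n$ parity checks

$$
d_{\pi(i)}=v_i,\qquad i=1,\dots,n. \tag{2}
$$

Written out, check $i$ reads
$$a_{\pi(i)}+a_{\pi(i)+1}+z_i+a_{i+1}+\dots+a_{i+w-3}=0.$$
Call $\pi$ *admissible* if $\pi(i)\notin\{i-1,i,\dots,i+w-3\}$ for all $i$. For such $\pi$, every check involves $w$ distinct coordinates of $\mathbf c$, and every coordinate lies in $w$ or $w-1$ checks.

**Ensemble F:** $\mathbf H$ is the matrix of the checks (2), with $\pi$ uniform among admissible permutations.

Every matrix in Ensemble F is one of the matrices of Ensemble E.

**Theorem 1.** *Fix an odd $w\ge3$, and let $K,m,N\to\infty$ with $m\ge4000\,wK^2\ln N$. Put $\nu=1/(1000\,wK^2)$.*

*(a) A code from Ensemble F satisfies (1) with probability at least $1-O(K^{-2})-e^{-m\nu}$, which tends to one. In particular, (1) holds for some $(m-s)\times m$ parity-check matrix with all row weights equal to $w$ and all column weights at most $w$.*

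*(b) After the vanishing fraction of codes with minimum distance below $m/18$ is discarded, (1) holds with probability at least $1-e^{-m\nu}$.*

**Remark 2.** Implied constants may depend on $w$, and we have not optimized the explicit ones. The expurgation in (b) follows Gallager [4].

The proof rests on the following deterministic observation.

**Lemma 1.** *If $\mathrm{wt}(\mathbf d)=\mathrm{wt}(\mathbf v)=2j$, then $\mathrm{wt}(\mathbf u)\le j$ and $\mathrm{wt}(\mathbf a)\le2wj$.*

**Proof of Lemma 1:** The word $\mathbf z$ is the sum of $\mathbf v$ and $(w-3)/2$ shifts of $\mathbf d$, so $\mathrm{wt}(\mathbf z)\le(w-1)j$. It contains $w-1$ copies of $\mathbf u$, which gives the first bound. If position $i$ was not overwritten, then $a_i=z_i$. If it was, then position $i-1$ was not, and $a_i=z_{i-1}+d_{i-1}$. Hence $\mathrm{wt}(\mathbf a)\le2\,\mathrm{wt}(\mathbf z)+\mathrm{wt}(\mathbf d)\le2wj$. ∎

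The second lemma serves only to make the row weights exactly $w$. It is classical [12], and we include the standard switching proof.

**Lemma 2.** *For large $n$, at least a fraction $e^{-w}$ of all permutations are admissible.*

**Proof of Lemma 2:** Admissibility consists of $(w-1)n$ prohibitions $\pi(i)\ne b$, with each $i$ and each $b$ occurring $w-1$ times. Impose them one at a time. Suppose that $\pi$ obeys the earlier prohibitions but violates the current one, so that $\pi(i)=b$. For at least $n-2w$ indices $i'$, neither $(i,\pi(i'))$ nor $(i',b)$ is a prohibited pair. Swapping $\pi(i)$ and $\pi(i')$ then repairs the violation and creates no other. The result determines $i'$, as the preimage of $b$, and hence determines $\pi$. So each prohibition divides the number of permutations by at most $1+1/(n-2w)$. The product of these factors tends to $e^{w-1}$. ∎

We also use Maclaurin's inequality [13, Theorem 52]: the $k$-th elementary symmetric polynomial of $n$ positive numbers with mean $\lambda$ is at most $\binom nk\lambda^k$. For $0<t<n$, apply it with $k=2j$ to $t$ copies of $1/t$ and $n-t$ copies of $1/(n-t)$, whose mean is $2/n$. Keeping only the products with $j$ factors of each kind gives

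$$
\binom tj\binom{n-t}j\Big/\binom n{2j}\le\left(\frac{4t(n-t)}{n^2}\right)^{j}. \tag{3}
$$

**Proof of Theorem 1:** The hypothesis gives $s\le m/(2700\,wK^2)$. In particular, $n\ge0.99m$, $s\le n/(44w)$ and $s\le m/(6K)$. We first let $\pi$ be uniform among all permutations.

Say that a word has *type* $(j,t)$ if $\mathrm{wt}(\mathbf d)=\mathrm{wt}(\mathbf v)=2j$ and $\mathrm{wt}(\mathbf a)=t$. Every codeword has a type, because $\mathbf d$ has even weight and (2) makes $\mathbf v$ a rearrangement of $\mathbf d$. By Lemma 1, a non-zero codeword has $j\ge1$ and $t\le2wj$. Its part $\mathbf a$ is then non-constant, so $0<t<n$.

In a word of type $(j,t)$, exactly $j$ of the $t$ ones of $\mathbf a$, and exactly $j$ of its $n-t$ zeros, end a cyclic run. Together with $a_1$, these two choices determine $\mathbf a$ from left to right. By Lemma 1, there are at most $U_j=\sum_{i\le j}\binom si$ choices of $\mathbf u$. Each word of this type satisfies (2) with probability $1/\binom n{2j}$. By (3), the expected number of codewords of type $(j,t)$ therefore obeys

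$$
\bar B_{j,t}\le2U_j\left(\frac{4t(n-t)}{n^2}\right)^{j}. \tag{4}
$$

We sum this bound over two ranges of $j$.

*Few runs: $1\le j\le n/(44w)$.* We have $U_j\le(es/j)^j$ for $j\le s$, and $U_j=2^s\le e^j$ for $j>s$. Also $4t(n-t)/n^2\le8wj/n$. Since $8e<22$, it follows that

$$
\bar B_{j,t}\le2\beta_j^{\,j},\qquad\text{where}\quad\beta_j=\frac{22w\max\{s,j\}}n\le\min\left\{\frac12,\ \frac{22wsj}n\right\}.
$$

For each $j$ there are at most $2wj$ values of $t$. The expected number of codewords in this range is thus

$$
S_1\le\sum_{j\ge1}4wj\cdot\frac{22wsj}{n}\cdot2^{1-j}=O(s/n)=O(K^{-2}).
$$

*Many runs: $j>n/(44w)$.* An unbalanced word has $|t-n/2|\ge m/(4K)-s/2\ge n/(6K)$, so

$$
\frac{4t(n-t)}{n^2}=1-\Big(1-\frac{2t}n\Big)^2\le e^{-1/(9K^2)}.
$$

There are at most $n^2/2$ types, and $U_j\le N$. With $\rho=m/K^2$, the expected number of unbalanced codewords in this range is

$$
S_2\le n^2N\,e^{-n/(396wK^2)}\le\rho^2N^5e^{-\rho/(400w)}\le\rho^2e^{-\rho/(800w)}=o(e^{-m\nu}).
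$$

Here we used $K\le N$, then $\ln N\le\rho/(4000w)$, and finally $\rho\to\infty$.

By Lemma 2, conditioning on admissibility multiplies probabilities by at most $e^w$. Hence (1) fails in Ensemble F with probability at most $e^w(S_1+S_2)$, which proves (a).

For (b), Lemma 1 shows that a codeword in the first range has weight at most $(2w+1)n/(44w)<m/18$. The retained codes therefore contain no such word. They include all codes satisfying (1), so they have total probability $1-o(1)$. Among them, the failure probability is at most $e^wS_2/(1-o(1))\le e^{-m\nu}$. ∎

### 3.3 Growing Row Weights

If the uniform distribution is to be kept, Proposition 1 forces $w=\Omega(\log m)$. This order is also sufficient.

**Proposition 2.** *Let $K\ge2$ and $s\le m/10$, and let $w$ be odd with $16\ln m\le w\le m/2$. A code from Ensemble E violates (1) with probability at most*
$$4m\,e^{-w/9}+8N\,e^{-m/(8K^2)}.$$

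The proof is given in the Appendix.

**Remark 3.** For any fixed $c>8$, this bound tends to zero when $N\to\infty$ and $m\ge cK^2\ln N$. If in addition $w\ge m/K^2$, the bound is $e^{-\Omega(m/K^2)}$. Proposition 1 shows that so small a failure probability requires $w=\Omega(m/K^2)$.

## 4 Conclusions

With bounded row weight, the uniform row-regular ensemble leaves some coordinates unchecked, and the main statement of [1] fails for this reason. The conclusion needed for compressive sensing remains true. For every fixed odd $w\ge3$, there are LDPC codes of row weight $w$ that give coherence below $1/(2K)$ with $O(K^2\log N)$ measurements. We have not studied how belief propagation performs on these codes.

### Appendix: Proof of Proposition 2

Since $w$ is odd, the all-ones word is not a codeword. Fix a word of weight $t$ with $\tau=\min\{t,m-t\}\ge1$. Its overlap $X$ with a random row is hypergeometric, and

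$$
\operatorname{Var}X=\frac{w(m-w)\,t(m-t)}{m^2(m-1)}\ge\frac{w\tau}{4m}.
$$

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [14, 15]. Let their parameters be $p_i$, and put $\xi=w\tau/(2m)$. Then

$$
\mathbb E(-1)^X\le\prod_i|1-2p_i|=\prod_i\sqrt{1-4p_i(1-p_i)}\le e^{-2\operatorname{Var}X}\le e^{-\xi}.
$$

The word is therefore a codeword with probability at most $P_\tau=\big((1+e^{-\xi})/2\big)^n$.

*Words with $\tau\le m/8$.* The function $\ln((1+e^{-\xi})/2)$ is convex and decreasing, vanishes at $0$, and is below $-1/2$ at $2$. It is thus at most $-\min\{\xi,2\}/4$. Since $n\ge0.9m$, we get $P_\tau\le e^{-w\tau/9}+e^{-0.45m}$.

There are at most $2m^\tau$ words for each $\tau$, and at most $2e^{mH(1/8)}\le2e^{0.38m}$ words in the whole range. As $me^{-w/9}\le1/2$, these words contribute at most $4me^{-w/9}+2e^{-0.07m}$.

*Words with $\tau>m/8$.* Here $\xi\ge\ln m$, so $P_\tau\le2^{-n}(1+1/m)^n\le e\,2^{-n}$. By Hoeffding's inequality, at most $2^{m+1}e^{-m/(8K^2)}$ words are unbalanced. They contribute at most $2eN\,e^{-m/(8K^2)}$.

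Adding the two contributions proves the claim, because $1/(8K^2)<0.07$ and $2+2eN\le8N$. ∎
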